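# On the limits of the closed-loop Volterra method for multi-step forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Volterra predictor forecasts several steps ahead by taking its own outputs as inputs. This paper asks for how many steps one-step consistency can survive the iteration. Suppose that a stationary series has a marginal density with tails of order $\exp(-|x|^\beta)$, $\beta\ge1$, and that its one-lag conditional mean is continuous, nonlinear and bounded by $a_0|x|+b_0$ with $a_0<1$. We prove that polynomials of memory one can reproduce $h$ iterations of this mean in mean square if and only if $h\le\beta$. With Gaussian tails, two steps are attainable, but the three-step risk of every memory-one polynomial exceeds any power of its reciprocal one-step error as that error vanishes. Memory $2h-2$ removes the obstruction under a Carleman condition. Estimation need not exploit this: we construct a geometrically mixing series for which the rolling-origin estimator with slowly growing memory and degree is consistent at one step and divergent at three. For a Gaussian AR(1) series of length $T$, memory at most $\log T$ and penalty at most $T^{-1/2}$, the critical degree at horizon $h\ge2$ is $\log T/\{(h-1)\log\log T\}$.

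Keywords: Volterra series; closed-loop method; iterated forecasts; weighted polynomial approximation; lower bounds.

**MSC Classification**: 62M20, 62M10, 41A10.

## 1 Introduction

Forecasts of a time series are often needed several steps ahead. They are commonly obtained by fitting a one-step model and feeding its outputs back as inputs, either unchanged or with simulated innovations added (Guo et al., 1999; Marcellino et al., 2006).

In the closed-loop Volterra method, the one-step model is a polynomial of degree $p$ in the last $m$ observations. Polynomial prediction of bounded stationary series goes back to Masani and Wiener (1959). Das et al. (2023) treat unbounded series. They show that Carleman's condition on the marginal moments lets Volterra polynomials approach the optimal risk, and that ridge estimation with rolling-origin tuning attains this risk under mixing and moment conditions. All their guarantees concern one step.

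The approximation step is a version of Bernstein's problem. For the weight $\exp(-|x|^\beta)$, polynomials are dense exactly when $\beta\ge1$ (Lubinsky, 2007). Bun and Steinke (2014) prove lower bounds for $\beta<1$, and Koehler and Wu (2025) give quantitative approximations under Carleman's condition. These results do not address compositions of the approximant.

On the dynamical side, Chan and Tong (1994) and Cline and Pu (2001) study the transience of a fixed polynomial autoregression as time tends to infinity. Zhang et al. (2024) describe instabilities of iterated ridge fits, and Green et al. (2026) show that predictors with equal one-step risk may iterate differently. This work leaves open whether some well-chosen sequence of polynomials is accurate over a fixed number of steps. We know of no earlier lower bound that excludes all such sequences.

We settle the question for memory one. The density condition $\beta\ge1$ is the first member of a sequence: $h$ steps are possible precisely when $\beta\ge h$. The lower bound holds for every degree and every choice of coefficients, so it applies to every estimator and tuning rule. We then show that extra lags restore approximability at any finite horizon. Finally, we prove two limits for the estimators of Das et al. (2023) with growing memory.

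Section 2 defines the iterated forecasts, Section 3 states the results, and Section 4 discusses them. The longer proofs are in the appendices.

### 1.1 Notation and conventions

We write $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$ for a random variable and $|\boldsymbol x|$ for the Euclidean norm of a real or complex vector. An interval $J$ has length $|J|$, and $\|g\|_J=\sup_J|g|$. The constants $c,C>0$ may change from line to line. A variable $W$ satisfies *Carleman's condition* if all its moments are finite and $\sum_{j\ge1}\|W\|_{2j}^{-1}=\infty$. For random $V_T$, the relation $V_T\lesssim T^{-c}$ means that $V_T=O_p(T^{-c+\eta})$ for every $\eta>0$.

## 2 Iterated Volterra forecasts

### 2.1 Problem formulation

Let $\{Y_t:t\in\mathbb Z\}$ be strictly stationary and square integrable, with strong-mixing coefficients $\alpha_Y(k)$. Put $\boldsymbol X_t=(Y_{t-1},\ldots,Y_{t-m})^\top$. Let $\mathcal H_{m,p}$ be the space of real polynomials in $m$ variables of total degree at most $p$. The one-step risk of $g:\mathbb R^m\to\mathbb R$ is $R_m(g)=\mathbb E\{Y_1-g(\boldsymbol X_1)\}^2$.

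Let $\xi_1,\xi_2,\ldots$ be independent, identically distributed and independent of $(Y_t)_{t\le0}$. The path of $g$ from the origin $0$ is

$$
Y^g_t=Y_t\quad(t\le0),\qquad Y_t^g=g(Y^g_{t-1},\ldots,Y^g_{t-m})+\xi_t\quad(t\ge1).\tag{2.1}
$$

The choice $\xi_t=0$ gives plug-in forecasts. Drawing $\xi_t$ from an innovation law gives simulated forecasts. With $f(x)=\mathbb E[Y_1\mid Y_0=x]$, define

$$
\mathcal E_h(g)=\mathbb E(Y_h^g-Y_h^f)^2,\qquad M_h(g)=\mathbb E(Y_h^g)^2 .\tag{2.2}
$$

For memory one, $\mathcal E_1(g)=R_1(g)-R_1(f)$ is the excess risk. We state lower bounds for $M_h$. By the triangle inequality, its divergence is equivalent to that of the $h$-step risk $\mathbb E(Y_h-Y_h^g)^2$. For a fitted predictor, all these quantities are evaluated with the realised polynomial held fixed, as in Das et al. (2023).

### 2.2 Regularised estimation

For $v=\sum_{\boldsymbol\alpha}a_{\boldsymbol\alpha}\boldsymbol x^{\boldsymbol\alpha}$, put $\|v\|_{\mathcal H}^2=\sum_{\boldsymbol\alpha}a_{\boldsymbol\alpha}^2/c_{\boldsymbol\alpha}$, where $c_{\boldsymbol\alpha}=(\sum_j\alpha_j)!/\prod_j\alpha_j!$. The ridge estimator is

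$$
\widehat f_T=\operatorname*{arg\,min}_{v\in\mathcal H_{m,p}}\Big[\frac1{T-m}\sum_{t=m+1}^T\{Y_t-v(\boldsymbol X_t)\}^2+\lambda\|v\|_{\mathcal H}^2\Big].\tag{2.3}
$$

The rolling-origin estimator $\widehat f_T^{\mathrm{RO}}$ selects $(m,p,\lambda)$ by the one-step forecast errors over a fixed final fraction of the sample, and then refits by (2.3). We use the grid

$$
\{1,\ldots,r_T\}\times\{0,\ldots,r_T\}\times T^{-\zeta}\Lambda,\qquad r_T\to\infty,\quad r_T=O(\log\log T),\tag{2.4}
$$

where $0<\zeta<1/2$ and $\Lambda\subset(0,\infty)$ is fixed, finite and nonempty. Suppose that

$$
\alpha_Y(k)\le Ce^{-ck},\qquad \|Y_0\|_{2j}\le C\sqrt j\qquad(j,k\ge1).\tag{2.5}
$$

Then the one-step risk of $\widehat f_T^{\mathrm{RO}}$ converges in probability to the optimal risk given the infinite past (Das et al., 2023, Corollary 4.21).

## 3 Theoretical results

### 3.1 The critical horizon for memory one

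**Assumption 3.1 (Nonlinear mean).** The function $f$ is continuous and not affine, and $|f(x)|\le a_0|x|+b_0$ with $0\le a_0<1$.

**Assumption 3.2 (Tail index).** For some $\beta\ge1$ and $c_1,C_1>0$, the variable $Y_0$ has a density $\pi$ with $\pi(x)\ge c_1\exp(-C_1|x|^\beta)$, and

$$
\mathbb E\exp(c_1|Y_0|^\beta)+\mathbb E\exp(c_1|\xi_1|^\beta)<\infty .
$$

**Remark 3.3 (Examples).** Let $Y_t=f(Y_{t-1})+\varepsilon_t$, with $f$ as in Assumption 3.1. Suppose that $\varepsilon_t$ is independent of the past and has density $\pi_\varepsilon$ proportional to $\exp(-c|x|^\beta)$. Then Assumption 3.2 holds both for $\xi_t=0$ and for $\xi_t$ with density $\pi_\varepsilon$. This follows from $\pi(x)=\mathbb E\,\pi_\varepsilon\{x-f(Y_0)\}$ and $|Y_0|\le\sum_{j\ge0}a_0^j(b_0+|\varepsilon_{-j}|)$. The models $N_1$, $C_a$ and ESTAR of Das et al. (2023) have this form with $\beta=2$.

**Theorem 3.4 (Critical horizon).** *Suppose Assumptions 3.1 and 3.2 hold, and let $h\ge1$ be an integer.*

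*(i) If $h\le\beta$, there are polynomials $v_n$ of memory one with $\max_{t\le h}\mathcal E_t(v_n)\to0$.*

*(ii) If $h>\beta$ and $1<\gamma<h/\beta$, there is $\delta_0\in(0,1)$ such that, for $0<\delta\le\delta_0$ and every polynomial $v$ of memory one,*

$$
\mathcal E_1(v)\le\delta\quad\Longrightarrow\quad M_h(v)\ge\exp\big[\{\log(1/\delta)\}^\gamma\big].\tag{3.1}
$$

Part (ii) is proved in Appendix A and part (i) in Appendix B. Informally, a polynomial of degree $d$ that follows $f$ must break away from it by $|x|\approx d$. An initial value of this size has probability about $\exp(-d^\beta)$, and $h$ iterations inflate it to about $\exp(d^h)$. The difficulty is that the degree is unrestricted. Terms of enormous degree and minute coefficient might tame the large values without affecting the one-step error. The proof shows that they cannot.

**Corollary 3.5 (Gaussian innovations).** *In the setting of Remark 3.3, let $\varepsilon_t\sim N(0,\sigma^2)$. Let $\widehat v_T$ be any random polynomials of memory one with $R_1(\widehat v_T)\to\sigma^2$ in probability. Then $M_h(\widehat v_T)\to\infty$ in probability for every $h\ge3$.*

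*Proof.* Here $\mathcal E_1=R_1-\sigma^2$, and (3.1) applies to each realisation. ∎

**Remark 3.6 (Averaging simulated paths).** The mean of $B$ conditionally independent copies of $Y_h^v$ has second moment at least $M_h(v)/B$. Hence no number of paths that is polynomial in $1/\delta$ removes the divergence in (3.1).

For $\beta>1$, the exponent $h/\beta$ is best possible. The next result is proved in Appendix B.2.

**Proposition 3.7 (Sharpness of the exponent).** *For each $\beta>1$ there are a bounded, continuous, nonconstant function $f$ and polynomials $v_n$ with the following property. If a series has conditional mean $f$ and satisfies Assumption 3.2 with this $\beta$, then $\delta_n=\mathcal E_1(v_n)\to0$. Moreover, for every $h$ and every $\gamma>h/\beta$, eventually $M_h(v_n)\le\exp[\{\log(1/\delta_n)\}^\gamma]$.*

### 3.2 Predictors with longer memory

Older lags carry no predictive information in a Markov series. They can nevertheless warn the predictor that its latest input was generated from an extreme value.

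**Theorem 3.8 (Approximation with longer memory).** *Suppose $|Y_0|+|\xi_1|$ satisfies Carleman's condition and $m\ge\max(1,2h-2)$. Let $g:\mathbb R^m\to\mathbb R$ be continuous with $|g(\boldsymbol x)|\le C(1+|\boldsymbol x|)$. Then there are polynomials $v_n$ of memory $m$ with $\max_{t\le h}\|Y_t^{v_n}-Y_t^g\|_2\to0$.*

The proof is in Appendix C. Taking $g(\boldsymbol x)=f(x_1)$ shows that memory four supports three steps in the setting of Corollary 3.5. For $h=2$, the memory bound is optimal, by Theorem 3.4 with $\beta=1$.

The approximation theorem of Das et al. (2023, Theorem 4.7) now extends to every finite horizon under its original assumptions. The proof uses the freedom, noted by Green et al. (2026), to alter a predictor at inputs that only its own forecasts visit.

**Corollary 3.9 (Simultaneously optimal forecasts).** *Suppose $Y_0$ satisfies Carleman's condition and $\xi_t=0$. For every $h$,*

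$$
\inf_{m,p}\ \inf_{v\in\mathcal H_{m,p}}\ \max_{1\le t\le h}\big\|Y_t^v-\mathbb E[Y_t\mid Y_0,Y_{-1},\ldots]\big\|_2=0 .
$$

*Proof.* By martingale convergence, the $h$ conditional means can be approximated in $L^2$ by $\psi_t(Y_0,\ldots,Y_{1-k})$, where $\psi_t$ is Borel with finite range $S_t$. After a small perturbation, the sets $S_t$ are disjoint and contain no atom of $Y_0$. Take $m=k+2h$ and define

$$
g_0(\boldsymbol x)=\begin{cases}\psi_{t+1}(x_{t+1},\ldots,x_{t+k}),&x_1\in S_t,\ 1\le t<h,\\ \psi_1(x_1,\ldots,x_k),&\text{otherwise.}\end{cases}
$$

By induction, $Y_t^{g_0}=\psi_t(Y_0,\ldots,Y_{1-k})$ almost surely for $1\le t\le h$. Apply Lusin's theorem to the sum of the laws of the $h$ input vectors along this path. It gives a continuous $g$ with $\sup|g|\le\sup|g_0|$ whose path agrees with that of $g_0$ up to time $h$ with probability arbitrarily near one. Now apply Theorem 3.8. ∎

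### 3.3 Fitted predictors

Least squares has no reason to use extra lags for stabilisation. Consider the series

$$
Y_t=\sum_{j\ge0}2^{-j}(Z_{t+j}+B_{t+j}),\tag{3.2}
$$

where the $Z_t$ are standard normal, the $B_t$ are uniform on $\{-1,1\}$, and all are independent. Non-Gaussian noncausal autoregressions are a classical source of nonlinear best predictors (Rosenblatt, 2000).

**Theorem 3.10 (Divergence of the rolling-origin estimator).** *The series (3.2) satisfies (2.5), so $\widehat f_T^{\mathrm{RO}}$ is one-step risk consistent on every grid (2.4). If $\mathbb E\exp(c\xi_1^2)<\infty$ for some $c>0$, then on every such grid $M_h(\widehat f_T^{\mathrm{RO}})\to\infty$ in probability for each $h\ge3$.*

When $f$ is linear there is no approximation error, and the limit comes from sampling error.

**Theorem 3.11 (Critical degree for a Gaussian autoregression).** *Let $Y_t=\rho Y_{t-1}+\sigma Z_t$ with $|\rho|<1$ and $\sigma>0$, and suppose $\mathbb E\exp(c\xi_1^2)<\infty$ for some $c>0$. Fix $h\ge2$ and $\kappa,\zeta>0$. Use (2.3) with deterministic parameters satisfying*

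$$
1\le m\le\log T,\qquad p\sim\frac{\kappa\log T}{\log\log T},\qquad0<\lambda\le T^{-\zeta}.
$$

*Then $\mathcal E_1(\widehat f_T)\to0$ in probability, and the following limits also hold in probability.*

*(i) If $\kappa<1/(h-1)$ and $\zeta\ge1/2$, then $\max_{t\le h}\mathcal E_t(\widehat f_T)\to0$.*

*(ii) If $\kappa>1/(h-1)$, then $M_h(\widehat f_T)\to\infty$.*

Both theorems are proved in Appendix D. For a single regression, Glasserman and Yu (2004) find a critical degree of order $\log T$ when the Gram matrix is known. Das et al. (2023, Corollary 4.20) control all one-step risks up to degree $(\log T)/10$. By part (ii), their uniform control cannot extend even to two steps. Table 1 collects the regimes.

**Table 1.** Main conclusions at horizon $h$, under the assumptions of the respective theorems.

| Predictor | Series | Conclusion |
|---|---|---|
| Any polynomials of memory one | Nonlinear mean, tail index $\beta$ | Approximation is possible if and only if $h\le\beta$ |
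| Suitable polynomials of memory $2h-2$, $h\ge2$ | Carleman's condition | Approximation is possible |
| Rolling-origin fit on (2.4) | Series (3.2) | Divergence for $h\ge3$ |
| Ridge fit, $m\le\log T$, $\lambda\le T^{-1/2}$ | Gaussian AR(1) | Critical degree $\log T/\{(h-1)\log\log T\}$ |

## 4 Discussion

Polynomial density justifies one step of Volterra forecasting. For memory one and a nonlinear mean, each further step requires the tail index to rise by one. Past that horizon, one-step consistency forces the risk to diverge. Longer memory repairs the approximation problem, but the rolling-origin estimator can still fail.

The lower bounds concern mean squared error and unmodified polynomials. They are driven by rare initial values, so a test sample of moderate size may not reveal them. They do not apply to clipped predictors or to separate fits for each horizon.

We have not determined the critical horizon for a fixed memory $m\ge2$. Theorem 3.8 shows that it is at least $\lfloor m/2\rfloor+1$, and we do not know whether it is finite.

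## Appendix

Appendix A proves the lower bound for memory one, and Appendix B gives the matching constructions. Appendix C treats longer memory and Appendix D the fitted predictors.

## A Proof of the lower bound

### A.1 Auxiliary polynomial bounds

Let $q=\sum_kb_kx^k$ be a real polynomial of degree at most $N$. For a compact interval $J$ and $r>0$, the inequalities of A. A. and V. A. Markov (see Rahman and Schmeisser, 2002) give

$$
\|q'\|_J\le\frac{2N^2}{|J|}\|q\|_J,\qquad |b_k|r^k\le\frac{N^k}{k!}\|q\|_{[-r,r]}.\tag{A.1}
$$

For $v=\sum_ka_kx^k$ and $s>1$, define the *effective degree*

$$
d_s(v)=\max\{k\ge1:|a_k|\ge k^{-sk}\},\qquad\max\emptyset=0 .
$$

It plays a role similar to the central index of an entire function (Hayman, 1974).

Given $r\ge\max\{1,d_s(v)^s\}$, put $N=\lfloor(4r)^{1/s}\rfloor$ and call $q=\sum_{k\le N}a_kx^k$ the *truncation at radius $r$*. Then $d_s(v)\le N\le4r$. Each $k>N$ satisfies $|a_k|r^k\le(r/k^s)^k\le4^{-k}$. Hence

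$$
\|v-q\|_{[-r,r]}\le4^{-N}\le1,\qquad\|v'-q'\|_{[-r,r]}\le1.\tag{A.2}
$$

**Lemma A.1 (Accuracy requires a large effective degree).** *Suppose Assumptions 3.1 and 3.2 hold, and let $s>1$. For all sufficiently small $\delta>0$, every polynomial with $\mathcal E_1(v)\le\delta$ satisfies $d_s(v)^{s\beta}\ge\log(1/\delta)/(2C_1)$.*

*Proof.* Otherwise there is a sequence of pairs $(v,\delta)$ with $\delta\to0$, $\mathcal E_1(v)\le\delta$ and

$$
d_s(v)^s<r:=\{\log(1/\delta)/(2C_1)\}^{1/\beta}.
$$

The density bound gives $\int_{-r}^r(v-f)^2\le\sqrt\delta/c_1$. The truncation $q$ at radius $r$ therefore satisfies $\int_{-r}^rq^2\le Cr^3$. By (A.1), $|q|$ is at least half its maximum on a subinterval of length $r/(2N^2)$. Since $N\le4r$, we obtain $\|q\|_{[-r,r]}\le Cr^2$.

Fix an integer $k_0$ with $k_0(1-1/s)>2$, and fix $L>0$. As $N/r\le4r^{-(1-1/s)}$, the second inequality in (A.1) yields

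$$
\sum_{k_0\le k\le N}|a_k|L^k\le Cr^2(LN/r)^{k_0}e^{LN/r}\longrightarrow0 .
$$

Together with (A.2), this shows that $\sum_{k<k_0}a_kx^k\to f$ in $L^2[-L,L]$. Polynomials of degree below $k_0$ form a closed subspace, and $L$ is arbitrary, so $f$ is a polynomial. Its linear growth makes it affine, a contradiction. ∎

The image of a symmetric interval may extend in only one direction. The second part of the next lemma handles such intervals.

**Lemma A.2 (Growth on intervals).**

*(i) Let $s>1$, $d=d_s(v)\ge1$, $r\ge d^s$ and $J=[-r,r]$. Then*

$$
\|v\|_J+1\ge\Big\{\frac{(r/d^s)^{1-1/s}}{4e}\Big\}^d,\qquad\|v'\|_J\le17r(\|v\|_J+1).
$$

*(ii) For each $K\ge1$ there is $d_0$ with the following property. Suppose that $\bar d=d_4(v)\ge d_0$, that the compact interval $J$ meets $[-K,K]$, and that $r=\max_{x\in J}|x|\ge\bar d^{\,9}$. Then*

$$
\|v\|_J+1\ge\tfrac12r^{\bar d/4},\qquad\|v'\|_J\le\|v\|_J .
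$$

*Proof.* (i) For the truncation at radius $r$, (A.1) gives

$$
\|q\|_J\ge d^{-sd}r^d\{d/(eN)\}^d,\qquad \|q'\|_J\le16r\|q\|_J.
$$

Now use $N\le4r^{1/s}$ and (A.2).

(ii) Truncate at radius $r$ with $s=4$, so that $N^2\le2\sqrt r$. By reflection, assume $r\in J$, and put $I=[0,r]$. The polynomial $u\mapsto q(ru^2)$ has degree at most $2N$, and its coefficient of $u^{2\bar d}$ is $a_{\bar d}r^{\bar d}$. Applying (A.1) on $[-1,1]$ gives

$$
\|q\|_I\ge\bar d^{-4\bar d}r^{\bar d}\Big(\frac{\bar d}{eN}\Big)^{2\bar d}\ge\Big(\frac{\sqrt r}{2e^2\bar d^{\,2}}\Big)^{\bar d}\ge r^{\bar d/4}
$$

for large $d_0$, because $\bar d^{\,2}\le r^{2/9}$. Since $J\supset[K,r]$, the derivative bound in (A.1) gives

$$
\|q\|_I\le\|q\|_J+4Kr^{-1/2}\|q\|_I .
$$

Thus $\|q\|_J\ge\|q\|_I/2$ for large $d_0$, which proves the first claim. Finally, $|J|\ge r/2$, so $\|v'\|_J\le8r^{-1/2}(\|v\|_J+1)+1\le\|v\|_J$. ∎

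### A.2 Proof of Theorem 3.4(ii)

Here $h\ge2$. Choose $s\in(1,2)$ with $s\beta\gamma<h$. Let $\mathcal E_1(v)\le\delta$, and put $d=d_s(v)$ and $\bar d=d_4(v)\ge d$. By Lemma A.1, $d\to\infty$ uniformly in $v$ as $\delta\to0$. Every assertion below holds for all sufficiently small $\delta$, uniformly in $v$.

**Step 1: two points with bounded images.** Choose $U$ with $\mathbb P(|\xi_1|\le U)\ge1/2$. Then choose $K\ge1$ with $a_0(K+1)+b_0+1+U\le K$. The density $\pi$ is bounded below on compact sets, so there are $x_+\in[K,K+1]$ and $x_-\in[-K-1,-K]$ with $|v(x_\pm)-f(x_\pm)|\le1$. Hence

$$
|v(x_\pm)+u|\le K\qquad(|u|\le U).\tag{A.3}
$$

**Step 2: the reachable intervals.** Fix $u_1,\ldots,u_h\in[-U,U]$ and define

$$
r_0=d^s\big(4e^3\bar d^{\,9/d}\big)^{s/(s-1)},\quad J_0=[-r_0,r_0],\quad J_t=v(J_{t-1})+u_t,\quad r_t=\max_{x\in J_t}|x| .
$$

Each $J_t$ is a compact interval. Lemma A.2(i) gives $\|v\|_{J_0}+1\ge e^{2d}\bar d^{\,9}$, so $r_1\ge e^d\bar d^{\,9}$. Since $x_+\in J_0$, the interval $J_1$ meets $[-K,K]$.

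Suppose that $J_t$ meets $[-K,K]$ and $r_t\ge\bar d^{\,9}$, where $1\le t<h$. Then $J_t$ contains $x_+$ or $x_-$, so $J_{t+1}$ meets $[-K,K]$ by (A.3). Lemma A.2(ii) gives

$$
r_{t+1}\ge\tfrac12r_t^{\bar d/4}-1-U\ge r_t^{\bar d/5}\ge r_t .
$$

By induction,

$$
\log r_h\ge d(\bar d/5)^{h-1},\qquad r_1\cdots r_{h-1}\le r_h^{5h/\bar d}\le r_h^{1/2}.\tag{A.4}
$$

**Step 3: from a maximum to an integral.** Let $\Phi(x)$ be the value of $Y_h^v$ when $Y_0=x$ and $\xi_t=u_t$. Then $\|\Phi\|_{J_0}=r_h$. Also $\|v\|_{J_{t-1}}+1\le2r_t$. The chain rule and the derivative bounds of Lemma A.2 give

$$
\|\Phi'\|_{J_0}\le17\cdot2^h\,r_0r_1\cdots r_h .
$$

Thus $|\Phi|\ge r_h/2$ on a subinterval of $J_0$ of length $(34\cdot2^hr_0\cdots r_{h-1})^{-1}$. By (A.4), $\int_{J_0}\Phi^2\ge r_h/r_0$. Integrating over $Y_0$ and the independent variables $\xi_t$ yields

$$
\log M_h(v)\ge d(\bar d/5)^{h-1}-C_1r_0^\beta-\log r_0+\log(2^{-h}c_1).\tag{A.5}
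$$

**Step 4: the cost of the initial value.** Put $C_2=9s\beta/(s-1)$. Since $C_2/d<h-1$ and $\bar d\ge d$,

$$
\frac{r_0^\beta}{d\,\bar d^{\,h-1}}=Cd^{s\beta-1}\bar d^{\,C_2/d-(h-1)}\le Cd^{s\beta-h+C_2/d}\longrightarrow0 .
$$

The first term in (A.5) therefore dominates, however large $\bar d$ is. With Lemma A.1,

$$
\log M_h(v)\ge cd^h\ge c\{\log(1/\delta)\}^{h/(s\beta)}\ge\{\log(1/\delta)\}^\gamma .\qquad∎
$$

## B Constructions for memory one

Say that $g_n\to g$ *along paths* if $Y_t^{g_n}\to Y_t^g$ in $L^2$ for $1\le t\le h$. Successive approximations of this kind can be combined by the triangle inequality. If $g$ is continuous and $g_n\to g$ locally uniformly, then $Y_t^{g_n}\to Y_t^g$ almost surely. In that case it is enough to find a square-integrable envelope, or a uniform $L^4$ bound.

Let $\varphi$ be a real trigonometric polynomial with frequencies in $[-\omega,\omega]$ and $|\varphi|\le B$. Bernstein's inequality gives $|\varphi^{(p)}|\le B\omega^p$. Its Taylor polynomial $v$ of degree $p-1$ at zero therefore satisfies

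$$
|v(x)-\varphi(x)|\le B(e\omega|x|/p)^p\qquad(x\in\mathbb R).\tag{B.1}
$$

### B.1 Proof of Theorem 3.4(i)

Assumption 3.2 implies Carleman's condition, so the case $h=1$ follows from Theorem 3.8. Let $2\le h\le\beta$ and $S=\max(|Y_0|,|\xi_1|,\ldots,|\xi_h|)$. Both $\mathbb E\exp(c_1S^h)$ and $\mathbb E\exp(c_1S^2)$ are finite. Fix $\epsilon>0$ with $2(2e\epsilon)^h<c_1$.

**Step 1: trigonometric approximation.** Multiply $f$ by a continuous cutoff with values in $[0,1]$ that equals one on $[-n,n]$ and vanishes at $\pm(n+1)$. Extend the product from $[-n-1,n+1]$ periodically, and approximate it uniformly within $1/n$ by a real trigonometric polynomial. These approximants converge to $f$ locally uniformly and are bounded by $|x|+b_0+1$. Their paths are bounded by $C(1+S)$, so they converge along paths.

**Step 2: lowering the frequencies.** Fix $\varphi(x)=\operatorname{Re}\sum_jz_je^{i\omega_jx}$, a finite sum. We use the standard superoscillating functions (Berry and Popescu, 2006) and set

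$$
g_n(x)=\operatorname{Re}\sum_jz_j\Big\{\cos\frac{\epsilon x}n+\frac{i\omega_j}\epsilon\sin\frac{\epsilon x}n\Big\}^n .
$$

The frequencies of $g_n$ lie in $[-\epsilon,\epsilon]$, and $g_n\to\varphi$ locally uniformly. Each bracket has squared modulus at most $1+\omega_j^2\min(x^2/n^2,\epsilon^{-2})$. Hence, for some $A$ independent of $n$,

$$
|g_n(x)|\le A\exp\{A\min(x^2/n,n)\}.
$$

Choose $K$ with $2A/K^2<c_1$, and let $n$ be so large that $Ae^{4AK^2}\le K\sqrt n$. If $S\le K\sqrt n$, induction on $t$ gives $|Y_t^{g_n}|\le S+Ae^{4AK^2}\le2K\sqrt n$. Otherwise $n<S^2/K^2$, and $|Y_t^{g_n}|\le S+Ae^{AS^2/K^2}$. Both envelopes are square integrable, so $g_n\to\varphi$ along paths.

**Step 3: Taylor polynomials.** Fix a real trigonometric polynomial $g$ with frequencies in $[-\epsilon,\epsilon]$ and $|g|\le B$. Let $v_p$ be its Taylor polynomial of degree $p-1$. Put $R=p/(e\epsilon)$, and take $p$ so large that $R\ge4B$. By (B.1),

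$$
|v_p(x)|\le B+B(|x|/R)^p .
$$

If $S\le R/2$, induction gives $|Y_t^{v_p}|\le2B+S\le R$. Otherwise $w=2S/R>1$, and induction gives $|Y_t^{v_p}|\le Rw^{p^t}$. In this case $R<2S$ and $p^h\log w\le(pw)^h=(2e\epsilon S)^h$. In both cases,

$$
|Y_t^{v_p}|\le2B+2S\exp\{(2e\epsilon S)^h\}\qquad(1\le t\le h).
$$

This envelope is square integrable by the choice of $\epsilon$. Hence $v_p\to g$ along paths. Combining the three steps proves the claim. ∎

### B.2 Proof of Proposition 3.7

Start with $v_1(x)=x/10$ and $R_1=10$. Write $I_n=[-R_n,R_n]$ and $\eta_n=\exp(-R_n^\beta)$. Given $v_n$, Fejér's theorem provides a real trigonometric polynomial $\varphi$ with $\sup|\varphi|\le\|v_n\|_{I_n}$ and $\|\varphi-v_n\|_{I_n}\le\eta_n$. Let $\omega\ge1$ bound its frequencies.

Let $v_{n+1}$ be the Taylor polynomial of $\varphi$ of degree $p_{n+1}-1$, and put $R_{n+1}=p_{n+1}/(2e\omega)$. Choose $p_{n+1}$ so large that

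$$
2^{1-p_{n+1}}\le\eta_n,\qquad R_{n+1}\ge2R_n,\qquad p_{n+1}\le R_{n+1}\log R_{n+1}.
$$

Induction with (B.1) gives $\|v_n\|_{I_n}\le1+\sum_{j<n}\eta_j\le2$ and $\|v_{n+1}-v_n\|_{I_n}\le2\eta_n$. Thus $v_n$ converges locally uniformly to a continuous $f$ with $|f|\le2$ and $\|f-v_n\|_{I_n}\le4\eta_n$. The case $n=1$ shows that $f$ is nonconstant.

For $n\ge2$, (B.1) also gives $|v_n(x)|\le2+2|x|^{p_n}$. Outside $I_n$, this is at most $4\exp(|x|\log^2|x|)$. Since $\beta>1$, Assumption 3.2 implies $\delta_n\le C\exp(-cR_n^\beta)$.

With $S$ as in Appendix B.1, induction gives $|Y_h^{v_n}|\le(S+4)^{(p_n+1)^h}$. As $\|S\|_q\le Cq$,

$$
\log M_h(v_n)\le Cp_n^h\log p_n\le R_n^{h+o(1)}.
$$

For $\gamma>h/\beta$, this is eventually below $\{\log(1/\delta_n)\}^\gamma$. ∎

## C Proof of Theorem 3.8

Put $W=|Y_0|+|\xi_1|$. The following lemma uses the usual duality and quasi-analyticity argument for polynomial density (see de Jeu, 2003), in a stronger seminorm.

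**Lemma C.1 (Approximation on a random interval).** *Suppose $W$ satisfies Carleman's condition, and let $\varphi$ be continuous with compact support. There are polynomials $q_n\to\varphi$, locally uniformly, such that $\sup_{|x|\le A+W}|q_n(x)|$ is bounded in $L^s$, uniformly in $n$, for all finite $A\ge0$ and $s\ge1$.*

*Proof.* On the complex continuous functions of polynomial growth, define the seminorm

$$
\|\psi\|_{(n)}=\Big\|\sup_{|x|\le n+W}|\psi(x)|\Big\|_{2n}.
$$

It suffices to find a polynomial $q_n$ with $\|q_n-\varphi\|_{(n)}\le1/n$ and to take its real part.

Let $L$ be a linear functional bounded by this seminorm and vanishing on polynomials. Put $F(t)=L(e^{itx})$. By Taylor's formula, $F$ is smooth and $F^{(j)}(t)=L\{(ix)^je^{itx}\}$. Hence all derivatives vanish at zero, and $|F^{(j)}|\le\ell_j^{\,j}$ with $\ell_j=n+\|W\|_{2nj}$.

The sequence $\ell_j$ is nondecreasing, and Carleman's condition implies $\sum_j1/\ell_j=\infty$. Under these conditions the Denjoy–Carleman theorem (Hörmander, 1990, Theorem 1.3.8) gives $F=0$.

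Thus $L$ vanishes on trigonometric polynomials. A uniformly bounded sequence of these converges to $\varphi$ locally uniformly, and hence in the seminorm. So $L\varphi=0$, and the Hahn–Banach theorem supplies $q_n$. ∎

*Proof of Theorem 3.8.* For $0\le j\le m$, let $\mathcal C_j$ consist of the finite sums

$$
\sum_i\prod_{l=1}^m\varphi_{il}(x_l),
$$

where $\varphi_{il}$ is a polynomial for $l\le j$ and is continuous with compact support for $l>j$. The class $\mathcal C_m$ consists of polynomials.

Approximate $g$ within $1/n$ on $[-n-1,n+1]^m$ by a polynomial. Multiply it by a cutoff in each coordinate that equals one on $[-n,n]$ and vanishes outside $[-n-1,n+1]$. The resulting functions lie in $\mathcal C_0$, converge to $g$ locally uniformly and are bounded by $|g|+1$. They therefore converge along paths. It remains to approximate any $\tilde g\in\mathcal C_{j-1}$ along paths by members of $\mathcal C_j$.

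Replace each factor $\varphi_{ij}$ of $\tilde g$ by the polynomials $q_{in}$ of Lemma C.1. This gives $g_n\in\mathcal C_j$ with $g_n\to\tilde g$ locally uniformly. Choose $A$ such that all factors with $l>j$ vanish outside $[-A,A]$. Then

$$
A'=\sup_n\ \sup\{|g_n(\boldsymbol x)|:|x_1|,\ldots,|x_j|\le A\}<\infty .
$$

For $1\le t\le h$, consider

$$
V=q_{in}(Y^{g_n}_{t-j})\prod_{l>j}\varphi_{il}(Y_{t-l}^{g_n}).
$$

If $t\le j$, the argument of $q_{in}$ is an observation, and $|V|\le C|q_{in}(Y_{t-j})|$.

If $t>j$, then $2j\le2h-2\le m$. In this case $V\ne0$ forces $|Y_{t-l}^{g_n}|\le A$ for $j<l\le2j$. These values are the first $j$ inputs from which $Y_{t-j}^{g_n}$ was computed. Hence $|Y_{t-j}^{g_n}|\le A'+|\xi_{t-j}|$, and

$$
|V|\le C\sup_{|x|\le A'+|\xi_{t-j}|}|q_{in}(x)| .
$$

In both cases Lemma C.1 bounds $V$ in every $L^s$, uniformly in $n$. The remaining factors are fixed polynomials in earlier path values. By Hölder's inequality and induction on $t$, each $Y_t^{g_n}$ with $t\le h$ is bounded in every $L^s$, uniformly in $n$. Thus $g_n\to\tilde g$ along paths. ∎

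## D Proofs for the fitted predictors

Throughout, $D=\binom{m+p}p$ and $S=|\boldsymbol X_1|+\sum_{t=1}^h|\xi_t|$. For a predictor $v$, put $N_t=|\boldsymbol X_1|+\sum_{u=1}^t|Y_u^v|$. This bounds the norm of the input used at time $t+1$.

### D.1 An auxiliary Gaussian bound

**Lemma D.1 (Pointwise and coefficient bounds).** *Let $\boldsymbol\Gamma$ be a centred Gaussian vector in $\mathbb R^m$ whose covariance matrix $\mathbf\Sigma$ has eigenvalues at least $c_0>0$. There is $C=C(c_0)$ such that, for $p\ge1$, $v\in\mathcal H_{m,p}$, $\boldsymbol z\in\mathbb C^m$ and $\boldsymbol u\in\mathbb R^m$,*

$$
|v(\boldsymbol z)|\le D^{1/2}C^p(1+|\boldsymbol z|^2/p)^{p/2}\|v(\boldsymbol\Gamma)\|_2,\tag{D.1}
$$

$$
\|v\|_{\mathcal H}\le DC^p(1+|\boldsymbol u|^2/p)^{p/2}\|v(\boldsymbol\Gamma+\boldsymbol u)\|_2.\tag{D.2}
$$

*Proof.* The Hermite polynomials satisfy $\mathrm{He}_k(w)=\mathbb E(w+iZ)^k$ for standard normal $Z$, so $|\mathrm{He}_k(w)|^2\le(2|w|^2+2k)^k$. Put $\boldsymbol w=\mathbf\Sigma^{-1/2}\boldsymbol z$. For $k=\sum_j\alpha_j\le p$, the multinomial theorem gives

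$$
\prod_j\frac{|\mathrm{He}_{\alpha_j}(w_j)|^2}{\alpha_j!}\le\frac{(2|\boldsymbol w|^2+2p)^k}{k!}\le(2e)^p(1+|\boldsymbol w|^2/p)^p .
$$

Expanding $v$ in the orthonormal Hermite basis and applying the Cauchy–Schwarz inequality proves (D.1).

Each monomial involves at most $p$ variables. Setting the others to zero, Cauchy's estimate gives $|a_{\boldsymbol\alpha}|\le\sup_{|\boldsymbol z|^2\le p}|v(\boldsymbol z)|$. Apply (D.1) to $v(\cdot+\boldsymbol u)$ at $\boldsymbol z-\boldsymbol u$, and use $\|v\|_{\mathcal H}^2\le\sum a_{\boldsymbol\alpha}^2$. ∎

### D.2 Proof of Theorem 3.10

**Step 1: the assumptions.** We have $Y_t=Y_{t+1}/2+Z_t+B_t$, where $Z_t+B_t$ is independent of $(Y_u)_{u>t}$. The series is therefore Markov in both time directions. Because of the summand $Z_0$, the conditional laws of $Y_0$ given $Y_k=y$ and $Y_k=y'$ differ by at most $2^{-k}|y-y'|$ in total variation. Hence $\alpha_Y(k)\le C2^{-k}$.

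Write $Y_t=G_t+U_t$ for the Gaussian and binary parts of (3.2). The series $G_t$ has the law of a Gaussian AR(1) series with coefficient $1/2$, and $U_t$ is uniform on $[-2,2]$. This proves (2.5), and Assumption 3.2 with $\beta=2$. Moreover,

$$
f(x)=x/2+\mathbb E[U_1-U_0/2\mid Y_0=x].
$$

The last term is bounded by $3$. It is continuous, being a ratio of Gaussian convolutions.

If $f$ were affine, it would equal $x/2$, and then $\mathbb EY_1Y_0^3=\frac12\mathbb EY_0^4$. The backward recursion gives $\mathbb EY_1Y_0^3=\frac18\mathbb EY_0^4+3\mathbb EY_0^2$, with $\mathbb EY_0^2=8/3$. These identities force $\mathbb EY_0^4=3(\mathbb EY_0^2)^2$. But the fourth cumulant of $Y_0$ equals that of $U_0$, which is negative. So Assumption 3.1 holds.

**Step 2: least squares ignores the older lags.** Let $v_p$ be the projection of $f$ in $L^2(\pi)$ onto the polynomials of degree at most $p$. The variables $Y_{-j}-2^{-j}Y_0$, $j\ge1$, are jointly independent of $Y_0$. For $v\in\mathcal H_{m,p}$, it follows that $\mathbb E[v(\boldsymbol X_1)\mid Y_0]$ is a polynomial of degree at most $p$. By the Markov property,

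$$
\mathbb E[\{Y_1-v_p(Y_0)\}v(\boldsymbol X_1)]=\mathbb E[\{f(Y_0)-v_p(Y_0)\}v(\boldsymbol X_1)]=0 .
$$

Thus $v_p(x_1)$ minimises $R_m$ over $\mathcal H_{m,p}$ for every $m$.

**Step 3: coefficient errors.** Put $r=r_T$ and fix a candidate in (2.4). Use the features $\boldsymbol\psi(\boldsymbol x)=(c_{\boldsymbol\alpha}^{1/2}\boldsymbol x^{\boldsymbol\alpha})_{\boldsymbol\alpha}$. They satisfy $|\boldsymbol\psi(\boldsymbol x)|\le(1+|\boldsymbol x|)^r$ and $\|\boldsymbol\theta^\top\boldsymbol\psi\|_{\mathcal H}=|\boldsymbol\theta|$. Let

$$
\mathbf G=\mathbb E\,\boldsymbol\psi(\boldsymbol X_1)\boldsymbol\psi(\boldsymbol X_1)^\top,\qquad \boldsymbol g=\mathbb E\,\boldsymbol\psi(\boldsymbol X_1)Y_1,
$$

and denote their sample versions by hats.

Apply (D.2) in $\mathcal H_{r,r}$, conditionally on $(U_t)$. Here $|\boldsymbol u|^2\le4r$ and $D\le4^r$, so $\|\mathbf G^{-1}\|_{\mathrm{op}}\le C^r$. The coefficient vector $\boldsymbol\theta=\mathbf G^{-1}\boldsymbol g$ of $v_p$ likewise satisfies $|\boldsymbol\theta|\le C^r=T^{o(1)}$.

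We use Lemma B.2 of Das et al. (2023). For a vector function $\boldsymbol Q_t$ of $(Y_t,\ldots,Y_{t-m})$, it bounds the mean squared Frobenius error of the second-moment matrix from $n$ consecutive terms by

$$
\frac Cn\Big\{m+\sum_k\alpha_Y(k)^{1/2}\Big\}\,\big\||\boldsymbol Q_0|^2\big\|_4^2 .
$$

For $\boldsymbol Q_t=(Y_t,\boldsymbol\psi(\boldsymbol X_t))$, this is at most $T^{-1}\exp\{O(r\log r)\}=T^{-1+o(1)}$. The grid has $O(r^2)$ elements. Uniformly over it, therefore,

$$
|\widehat{\boldsymbol\theta}-\boldsymbol\theta|=\big|(\widehat{\mathbf G}+\lambda\mathbf I)^{-1}\{\widehat{\boldsymbol g}-\boldsymbol g-(\widehat{\mathbf G}-\mathbf G)\boldsymbol\theta-\lambda\boldsymbol\theta\}\big|\lesssim T^{-\zeta}.\tag{D.3}
$$

**Step 4: path errors.** Consider any complex coefficient vector within distance one of $\boldsymbol\theta$. Its path satisfies

$$
N_t\le N_{t-1}+S+C^r(1+N_{t-1})^r .
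$$

Induction gives $1+N_t\le w^{(3r)^t}$ with $w=C(2+S)$. The path is holomorphic in the coefficients. When $|\widehat{\boldsymbol\theta}-\boldsymbol\theta|\le1$, the Schwarz lemma therefore gives

$$
|Y_t^{\widehat f_T}-Y_t^{v_p}|\le2w^{(3r)^h}|\widehat{\boldsymbol\theta}-\boldsymbol\theta|\qquad(1\le t\le h).
$$

Since $\|w\|_q\le C\sqrt{rq}$, we have $\|w^{(3r)^h}\|_2\le\exp\{O(r^h\log r)\}=T^{o(1)}$.

Let $\widehat p$ be the selected degree. By (D.3), the paths of $\widehat f_T^{\mathrm{RO}}$ and $v_{\widehat p}$ differ by $o_p(1)$ in $L^2$ up to time $h$. One-step consistency then gives $\mathcal E_1(v_{\widehat p})\to0$ in probability. By Theorem 3.4(ii), $M_h(v_{\widehat p})\to\infty$ in probability, and the same follows for $\widehat f_T^{\mathrm{RO}}$. ∎

### D.3 Proof of Theorem 3.11

We have $p\log p\sim\kappa\log T$ and $C^p=T^{o(1)}$. Also $D\le\{e(m+p)/p\}^p=T^{o(1)}$. The eigenvalues of $\operatorname{Cov}(\boldsymbol X_1)$ are bounded above and away from zero, uniformly in $m$.

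**Step 1: expansion of the estimator.** Let $\boldsymbol e=(e_1,\ldots,e_D)^\top$ be a basis of $\mathcal H_{m,p}$ that is orthonormal under the law of $\boldsymbol X_1$. In this basis, let $\boldsymbol\theta$ and $\widehat{\boldsymbol\theta}$ represent $f(\boldsymbol x)=\rho x_1$ and $\widehat f_T$. Let $\mathbf\Omega$ be the matrix of $\|\cdot\|_{\mathcal H}^2$. By (D.2), $\|\mathbf\Omega\|_{\mathrm{op}}\le T^{o(1)}$. With $n=T-m$, put

$$
\widehat{\mathbf G}=\frac1n\sum_{t=m+1}^T\boldsymbol e(\boldsymbol X_t)\boldsymbol e(\boldsymbol X_t)^\top,\qquad\boldsymbol V=\frac\sigma n\sum_{t=m+1}^T\boldsymbol e(\boldsymbol X_t)Z_t .
$$

A Gaussian polynomial of degree at most $p$ and unit $L^2$ norm has fourth moment at most $9^p$ (Janson, 1997, Theorem 5.10). By the Markov property and Mehler's formula, functions of a past and a future separated by $k$ steps have correlation at most $|\rho|^k$ in absolute value. Each entry of $\widehat{\mathbf G}$ thus has variance at most $Cm9^p/n$. Also $\mathbb E|\boldsymbol V|^2=\sigma^2D/n$. Hence

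$$
\|\widehat{\mathbf G}-\mathbf I\|_{\mathrm{op}}+|\boldsymbol V|\lesssim T^{-1/2}.
$$

The normal equations and the resolvent identity give

$$
\widehat{\boldsymbol\theta}-\boldsymbol\theta=(\widehat{\mathbf G}+\lambda\mathbf\Omega)^{-1}(\boldsymbol V-\lambda\mathbf\Omega\boldsymbol\theta)=\boldsymbol b+\boldsymbol V+\boldsymbol\Delta,\tag{D.4}
$$

where $\boldsymbol b=-\lambda(\mathbf I+\lambda\mathbf\Omega)^{-1}\mathbf\Omega\boldsymbol\theta$ is deterministic, $|\boldsymbol b|\lesssim T^{-\zeta}$, and $|\boldsymbol\Delta|\lesssim T^{-1/2-\min(\zeta,1/2)}$. In particular, $\mathcal E_1(\widehat f_T)=|\widehat{\boldsymbol\theta}-\boldsymbol\theta|^2\to0$ in probability.

**Step 2: proof of (i).** Now $|\widehat{\boldsymbol\theta}-\boldsymbol\theta|\lesssim T^{-1/2}$. Choose $\eta>0$ with $\kappa(h-1+2\eta)<1$, and put $R=p^{h/2+\eta}$. Then

$$
(1+R^2/p)^{p/2}=T^{\kappa(h-1+2\eta)/2+o(1)}.
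$$

By (D.1), there is $c_2>0$ such that, with probability tending to one,

$$
|\widehat f_T(\boldsymbol x)-\rho x_1|\le T^{-c_2}\max(1,|\boldsymbol x|/R)^p\qquad(\boldsymbol x\in\mathbb R^m).
$$

On this event, the path of $\widehat f_T$ satisfies $N_t\le2N_{t-1}+S+\max(1,N_{t-1}/R)^p$. Put $w=\max\{1,4^h(S+1)/R\}$. Induction gives, for $t\le h$,

$$
N_t\le4^t(S+1)w^{(p+1)^t-1}\le Rw^{(p+1)^t}.
$$

Summing the errors made at each step yields

$$
|Y_t^{\widehat f_T}-Y_t^f|\le hT^{-c_2}w^{(p+1)^h}\le hT^{-c_2}\exp\{Cp^{-2\eta}(S+1)^2\},
$$

where we used $\log w\le\{4^h(S+1)/R\}^2$. For a small constant $c$, $\mathbb E\exp\{c(S+1)^2\}\le C^m$. Jensen's inequality now gives

$$
\mathcal E_t(\widehat f_T)\le h^2T^{-2c_2}\exp(Cmp^{-2\eta})=T^{-2c_2+o(1)}.
$$

**Step 3: proof of (ii).** Let $a$ be the coefficient of $x_1^p$ in $\widehat f_T$. For $p\ge2$, we can write $a=L\boldsymbol u^\top(\widehat{\boldsymbol\theta}-\boldsymbol\theta)$, where $\boldsymbol u$ is a deterministic unit vector and $L$ is the norm of the coefficient functional. Testing that functional on $x_1^p$ gives

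$$
L\ge1/\|Y_0^p\|_2\ge(Cp)^{-p/2}=T^{-\kappa/2+o(1)}.
$$

The variable $\sqrt n\,\boldsymbol u^\top\boldsymbol V$ is a sum of martingale differences. Their conditional variances sum to $\sigma^2\boldsymbol u^\top\widehat{\mathbf G}\boldsymbol u$, which tends to $\sigma^2$ in probability. Their fourth moments sum to $O(9^p/n)=o(1)$. By the martingale central limit theorem (Hall and Heyde, 1980, Section 3.2), the limit law is $N(0,\sigma^2)$.

The distribution functions converge uniformly. Whatever the deterministic shift in (D.4), it follows that $|a|\ge LT^{-1/2}/\log T$ with probability tending to one.

Regard $Y_t^{\widehat f_T}$ as a polynomial in $Y_0$, with the other inputs fixed. By induction it has degree $p^t$ and leading coefficient $a^{(p^t-1)/(p-1)}$, since only the monomial $x_1^p$ attains this degree. Given the other inputs, $Y_0$ is normal with variance $\sigma^2$. Retaining only the highest Hermite component gives

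$$
M_h(\widehat f_T)\ge a^{2(p^h-1)/(p-1)}\,\sigma^{2p^h}\,(p^h)! .
$$

Therefore, with probability tending to one,

$$
\log M_h(\widehat f_T)\ge p^{h-1}\{h\kappa-(1+\kappa)+o(1)\}\log T .
$$

The right-hand side tends to infinity when $(h-1)\kappa>1$. ∎
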